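\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{H}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\V}{\mathsf{V}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Thresholds for Unbiased Estimation of the\\ Prior-Amplitude Score in Lipschitz Inverse Problems}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the score, that is, the gradient of the log marginal likelihood, in a Bayesian inverse problem whose unknown parameter is the amplitude of the prior. The prior is a series with independent coefficients of size $k^{-(\beta+1)/2}$. The likelihood is bounded and Lipschitz, and the marginal likelihood is bounded below, with known constants. A stable forward solve with $n$ modes costs $n^\gamma$ and has error of order $n^{-\beta/2}$. In this setting the marginal likelihood has an unbiased estimator of finite variance and finite expected cost whenever $\beta>\gamma$. We prove that the score has such an estimator, valid over the whole class, if and only if $\beta_*>\gamma$. Here $\beta_*=\beta^2/(\beta+1)$ for Gaussian coefficients, and $\beta_*=\beta(\beta+1)/(\beta+3)$ for uniform coefficients with $\beta>1$. For a solver of linear cost, the thresholds for $\beta$ are therefore the golden ratio and $\sqrt3$. When $\beta_*<\gamma$, the optimal worst-case cost of root mean square error $\epsilon$ is of exact order $\epsilon^{-2\gamma/\beta_*}$, even if bias is allowed. If also $\beta>1$, this is the worst-case order of the cost of maximizing a smooth, strongly concave log marginal likelihood. The upper bounds use only values of the discretized likelihood. The lower bounds hold even if one solve reveals the entire discretized model.
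\end{abstract}

\section{Introduction}

A Bayesian inverse problem with unknown $u$ and data $y$ usually contains a further parameter $\theta$, which is often chosen by maximizing
$$
Z_\theta=\int p(y|u,\theta)\,p(du|\theta).
$$
Gradient methods for this task need the score $S_\theta=\partial_\theta\log Z_\theta$, while only discretizations of the model can be evaluated. Jasra, Law and Lu \cite{jll} construct an unbiased estimator of $S_\theta$ with finite variance. They write $S_\theta$ as the posterior expectation of $\partial_\theta\log\{p(y|u,\theta)p(u|\theta)\}$ and randomize the level of discretization. Their analysis needs the discretized integrand to be bounded and to converge at an algebraic rate. In their example $\theta$ is the noise precision, and the integrand inherits the mean square rate $\beta$ of the forward solver.

Their formulation also lets $\theta$ enter the prior. We ask how far their result can be extended in that direction, for the most basic such parameter, the amplitude. Priors with different amplitudes are mutually singular on function space, so the integrand above diverges as the discretization is refined. One may move the amplitude into the likelihood instead. The integrand then contains the derivative of the forward map, and a Lipschitz condition gives no rate for that derivative.

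We determine the best rate that any method can achieve over the class of Lipschitz likelihoods. It is
\begin{equation}\label{eq:bstar}
\beta_*=\frac{\beta^2}{\beta+1}\quad\text{(Gaussian prior)},\qquad
\beta_*=\frac{\beta(\beta+1)}{\beta+3}\quad\text{(uniform prior, $\beta>1$)},
\end{equation}
which is always less than $\beta$. Let a solve at level $l$ cost $2^{\gamma l}$. Under assumptions (A1-2) of Section \ref{sec:problem} we prove the following.
\begin{enumerate}
\item An estimator of the score that is unbiased, of finite variance and of finite expected cost on every instance exists if and only if $\beta_*>\gamma$ (Theorem \ref{thm:ub}).
\item If $\beta_*<\gamma$, the optimal worst-case cost of error $\epsilon$, among all algorithms, is of order $\epsilon^{-2\gamma/\beta_*}$ (Theorem \ref{thm:cost}).
\item If in addition $\beta>1$, the same order is sufficient, and in the worst case necessary, to locate the maximizer of $Z_\theta$ under two-sided curvature bounds (Theorem \ref{thm:mle}). The loss therefore cannot be avoided by optimizing without gradients.
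\end{enumerate}

The loss comes from an interaction between two scales. A solve with $n$ modes cannot detect certain Lipschitz perturbations of the likelihood of height $\delta\asymp n^{-\beta/2}$. Such a perturbation can still resolve the fluctuations of the norm of the first $J$ standardized modes, for some $1\ll J\ll n$. These modes determine the amplitude to within $J^{-1/2}$ under a Gaussian prior, and to within $J^{-1}$ under a uniform prior. The perturbation thus moves $Z_\theta$ by about $\delta$, but moves the score by about $\delta J^{1/2}$ or $\delta J$. Our estimators match this by resolving the dependence on $\theta$ only as finely as the accuracy of the solver permits.

The randomization of the level is due to \cite{mcl,rhee}, and builds on multilevel Monte Carlo \cite{giles}. After \cite{jll}, finite expected cost was obtained in \cite{heng} through coupled Markov chains, for posterior expectations of bounded Lipschitz functions. The effect of mutual singularity on samplers for the amplitude is analysed in \cite{abps}; see \cite{prs} for centred, non-centred and partially non-centred parametrizations. Multilevel estimators of derivatives that mix pathwise and likelihood ratio terms are studied in \cite{burgos}, where a loss of rate is observed for particular payoffs and estimators. Splitting a derivative in this way is also the idea of localization in \cite{fournie}. The closest lower bounds concern the integral of a Lipschitz functional \cite{cdmr,dmr}. We take from those articles the subspace cost model, and the use of the distance to a subspace to hide a function. To our knowledge the exponents \eqref{eq:bstar}, the estimators that attain them and the matching lower bounds are new.

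Section \ref{sec:problem} states the problem and Section \ref{sec:method} constructs the estimator. Section \ref{sec:theory} contains the theorems, whose technical ingredients are proved in Appendix \ref{app}.

\section{Problem Setting}\label{sec:problem}

\subsection{Generic Problem}

Let $\X=\ell^2$, with norm $\|\cdot\|$, and write $|\cdot|$ for Euclidean norms. Fix $\beta,\gamma>0$ and put
$$
s=\frac{\beta+1}{2},\qquad \sigma_k=k^{-s},\qquad \delta_l=2^{-\beta l/2},\qquad \Lambda_l=2^{-\beta_*l/2}.
$$
Let $z=(z_k)_{k\ge1}$ be i.i.d., either $N(0,1)$ (the \emph{Gaussian case}) or $U[-1,1]$ (the \emph{uniform case}). In the uniform case we always assume $\beta>1$. This is the condition $\sum_k\sigma_k<\infty$, which the prior of \cite{jll} requires once it has infinitely many terms. Write $\sigma z=(\sigma_kz_k)_{k\ge1}$. For $\theta\in\Theta=[1/2,2]$, the prior is the law of $\theta\sigma z$. With $g(u)\propto p(y|u)$, set
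$$
Z_\theta=\E[g(\theta\sigma z)],\qquad S_\theta=\partial_\theta\log Z_\theta .
$$
The existence of the derivative is part of Proposition \ref{prop:inc}.

Let $P_l$ be the projection onto the span $\X_l$ of the first $2^l$ coordinates. Then $\E\|\sigma z-P_l\sigma z\|^2\asymp\delta_l^2$. We fix known constants $\overline C\ge1$ and $\lambda\in(0,1/2]$ and assume the following.
\begin{itemize}
\item[\textbf{(A1)}] The function $g:\X\to[0,1]$ is $\overline C$-Lipschitz, and $Z_\theta\ge\lambda$ for all $\theta\in\Theta$.
\item[\textbf{(A2)}] For each $l\in\mathbb N_0$ one can evaluate, at cost $2^{\gamma l}$, a $\overline C$-Lipschitz function $g^l:\X_l\to[0,1]$ such that $|g^l(u)-g(u)|\le\overline C\delta_l(1+\|u\|)$ for all $u\in\X_l$.
\end{itemize}
An \emph{instance} is a family $(g,(g^l)_{l\geq 0})$ satisfying (A1-2). It is \emph{exact} if $g$ is $1$-Lipschitz, $1/2\le g\le1$, and each $g^l$ is the restriction of $g$ to $\X_l$. Our lower bounds use only exact instances.

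Cost counts the evaluations, which we call solves. Our estimators use $\mathcal O(2^l)$ other operations for each solve at level $l$, which does not change the order of the cost when $\gamma\ge1$. Constants $c,C>0$ may change from line to line. They do not depend on $l$, $\theta$, $\epsilon$ or the instance.

\subsection{Example of Problem}

Suppose $y=\mathcal G(u)+\xi$, where $\xi$ is a standard Gaussian vector. Then $g(u)=\exp(-|\mathcal G(u)-y|^2/2)$ is Lipschitz whenever $\mathcal G$ is. An example of a Lipschitz map that is in general not differentiable is given by finitely many linear observations of the solution of an obstacle problem with unknown source $u$ \cite{mignot}. Assumption (A2) asks for a stable solver whose mesh is refined until its error matches the truncation error of the prior. The order of the solver then enters only through $\gamma$.

Every exact instance is of this form, up to a constant factor that does not affect the score. Indeed, take one observation $y=0$ and the bounded Lipschitz forward map $\mathcal G=(2-2\log g)^{1/2}$.

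\subsection{Algorithms}\label{sec:alg}

For the lower bounds we give the algorithm more than point evaluations. It may fix any subspaces $\V_0\subseteq\V_1\subseteq\cdots$ of $\X$ with $\dim\V_l\le2^l$. A query at level $l$ costs $2^{\gamma l}$ and returns the \emph{whole restriction} of $g$ to $\V_l$. Queries may depend on a random seed and on earlier answers, and all other computation is free. The algorithm stops almost surely. We write $Y_g$ for its output and $\tau_g$ for the highest level queried (zero if there is no query), both assumed measurable in the seed. The only property that we use is the following: for a common seed,
\begin{equation}\label{eq:local}
g=g'\text{ on }\V_l\quad\Longrightarrow\quad \{\tau_g\le l\}=\{\tau_{g'}\le l\},\text{ and }Y_g=Y_{g'}\text{ on this event}.
\end{equation}
On exact instances, the choice $\V_l=\X_l$ covers sequential Monte Carlo, coupled Markov chains, quasi-Monte Carlo, adjoints of the discretized model and exact sampling from discretized posteriors, in any parametrization.

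\section{Methodology for Unbiased Estimation}\label{sec:method}

\subsection{High Level Approach}

Fix $\theta$ and define functions of $z_{1:2^l}$ by
$$
f^l(z)=g^l(\theta P_l\sigma z),\qquad \Delta^l=f^l-f^{l-1},\qquad f^{-1}=0 .
$$
Let $Z_\theta^l=\E[f^l(z)]$. Rademacher's theorem and dominated convergence give
\begin{equation}\label{eq:path}
\theta\,\partial_\theta Z_\theta^l=\E[\nabla f^l(z)\cdot z].
\end{equation}
We replace the vector field $z$ in \eqref{eq:path} by a field $v^l(z)$ that is cheaper, in variance, to integrate by parts. With $v^{-1}=0$ and $m_l=\E[\nabla f^l\cdot v^l]$, we have
\begin{equation}\label{eq:split}
m_l-m_{l-1}=\E[\nabla\Delta^l\cdot v^{l-1}]+\E[\nabla f^l\cdot(v^l-v^{l-1})].
\end{equation}
The first term is small because $\Delta^l$ is small, and the second because $f^l$ is Lipschitz. We construct unbiased estimators $A^l$ and $B^l$ of these two terms, with $A^0=0$, and set $\Xi^l=A^l+B^l$.

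\subsection{Details of the Approach}

\subsubsection{Gaussian Case}

Let $J_l=\lfloor\delta_l^{-1/s}\rfloor$ for $l\ge0$ and $J_{-1}=0$, and put $v^l_k(z)=z_k\I\{k\le J_l\}$. Note that $J_l\le2^{\beta l/(\beta+1)}\le 2^l$. Let $I=\{k:J_{l-1}<k\le J_l\}$ have $n$ elements. Let $z^\circ$ be $z$ with the block $z_I$ replaced by $\sqrt n\,z_I/|z_I|$. Define
$$
A^l=\Delta^l(z)\sum_{k\le J_{l-1}}(z_k^2-1),\qquad
B^l=\{f^l(z)-f^l(z^\circ)\}\,(|z_I|^2-n),
$$
with $B^l=0$ if $n=0$. This takes at most three solves.

\subsubsection{Uniform Case}

The support of the prior now moves with $\theta$. We treat the first modes through boundary terms, as in the weak derivative method \cite{pflug}, and the remaining ones through boundary layers. For $l\ge0$ let $J_l=\lfloor\delta_l^{-1/(s+1)}\rfloor$ and
$$
r_k^l=\begin{cases}0,&k\le J_l,\\ \min\{1,\delta_l/\sigma_k\},&k>J_l,\end{cases}
\qquad
v_k^l(z)=z_k-\sgn(z_k)\Big(1-\frac{1-|z_k|}{r_k^l}\Big)_+ .
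$$
The last term is read as zero when $r_k^l=0$, and we put $r_k^{-1}=1$ for the level $l=-1$. The widths $r_k^l$ are non-increasing in $l$. If $r_k^l=1$ then $v_k^l=0$, and this is the case for all $k>2^l$.

Let $z^{[k]}$ be $z$ with $z_k$ replaced by $\sgn(z_k)$. For $l\ge1$, draw $K$ uniformly from $\{1,\dots,J_{l-1}\}$, independently of $z$, and set
$$
A^l=J_{l-1}\{\Delta^l(z^{[K]})-\Delta^l(z)\}+\Delta^l(z)W,\qquad
W=\sum_{J_{l-1}<k\le 2^l}\Big(\frac{\I\{1-|z_k|<r_k^{l-1}\}}{r_k^{l-1}}-1\Big).
$$
For $B^l$, draw an independent $T\sim U[0,1]$ and define the direction
$$
w_k=\sgn(z_k)\,\I\{Tr_k^l<1-|z_k|<Tr_k^{l-1}\}.
$$
If $w=0$, put $B^l=0$. Otherwise let
$$
t_+=\min_{k:w_k\ne0}\{1-|z_k|-Tr_k^l\},\qquad
t_-=\min_{k:w_k\ne0}\{Tr_k^{l-1}-1+|z_k|\},
$$
and put
$$
B^l=\frac{f^l(z+t_+w)-f^l(z-t_-w)}{t_++t_-}.
$$
This takes at most six solves in total.

\subsection{Method}

Fix $\alpha\in(0,\beta_*)$ and let $\PP_L(l)\propto2^{-\alpha l}$ on $\mathbb N_0$. With $L\sim\PP_L$ independent of the other variables, the single-term estimators \cite{rhee} of $\partial_\theta Z_\theta$ and $Z_\theta$ are
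\begin{equation}\label{eq:single}
\widehat D=\frac{\Xi^L}{\theta\,\PP_L(L)},\qquad \widehat Z=\frac{\Delta^L(z)}{\PP_L(L)} .
\end{equation}
Proposition \ref{prop:inc} gives a bound $\E[\widehat Z^2]\le M$, where $M\ge1$ depends only on the known constants. We estimate $1/Z_\theta$ by a randomly truncated geometric series, which is a known device \cite{booth,moka}.

\begin{algorithm}
\begin{enumerate}
\item Put $a=\lambda/M$ and $q=1-a\lambda/2$. Draw $N$ with $\PP(N=n)=(1-q)q^n$, $n\in\mathbb N_0$.
\item Independently generate $\widehat D$ and copies $\widehat Z_1,\dots,\widehat Z_N$ of $\widehat Z$, as in \eqref{eq:single}.
\item Return $\widehat S=\widehat D\,\widehat R$, where $\displaystyle \widehat R=\frac{a}{(1-q)q^N}\prod_{i=1}^N(1-a\widehat Z_i)$.
\end{enumerate}
\caption{Unbiased estimation of $S_\theta$.}\label{alg}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

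The theorems rest on two propositions, which show that $\Lambda_l$ is the size of the part of the score that lies beyond level $l$. Both are proved in the appendix.

\begin{prop}\label{prop:inc}
Assume (A1-2). Then $Z_\theta$ is differentiable on $\Theta$, and for all $\theta\in\Theta$ and $l\in\mathbb N_0$,
$$
\E[\Delta^l(z)^2]\le C\delta_l^2,\qquad \E[(\Xi^l)^2]\le C\Lambda_l^2,\qquad
\sum_{j\ge0}\E[\Delta^j(z)]=Z_\theta,\qquad \sum_{j\ge0}\E[\Xi^j]=\theta\,\partial_\theta Z_\theta .
$$
\end{prop}

\begin{prop}\label{prop:hard}
Let $(\V_l)$ be as in Section \ref{sec:alg}. There are $l_0\in\mathbb N$ and $1$-Lipschitz functions $b_l:\X\to[0,\delta_l]$, $l\ge l_0$, such that $b_l=0$ on $\V_l$ and $F_l(\theta)=\E[b_l(\theta\sigma z)]$ satisfies
$$
F_l'(1)\ge c\Lambda_l .
$$
If $\beta>1$, then $\sup_\Theta|F_l'|$ and the Lipschitz constant of $F_l'$ on $\Theta$ tend to zero as $l\to\infty$.
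\end{prop}

We state the lower bounds at $\theta=1$, and write $S(g)$ and $Z(g)$ for the score and the marginal likelihood of $g$ at that point.

\begin{theorem}\label{thm:ub}
\begin{enumerate}
\item[(i)] Assume (A1-2) and let $\alpha\in(0,\beta_*)$. For every $\theta\in\Theta$, Algorithm \ref{alg} satisfies $\E[\widehat S]=S_\theta$ and $\E[\widehat S^2]\le C$. It uses a level above $l$ with probability at most $C2^{-\alpha l}$. If $\alpha>\gamma$, its expected cost is at most $C$.
\item[(ii)] Suppose that an algorithm satisfies $\E[Y_g^2]<\infty$ and $\E[Y_g]=S(g)$ for every exact instance. Then there is an exact instance with
$$
\liminf_{l\to\infty}2^{\beta_*l}\,\PP(\tau_g>l)>0 .
$$
On this instance the expected cost is infinite if $\gamma\ge\beta_*$.
\end{enumerate}
Hence an estimator that is unbiased, of finite variance and of finite expected cost on every instance exists if and only if $\beta_*>\gamma$.
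\end{theorem}

Part (ii) does not assume that the variance is bounded uniformly over the instances.

\begin{proof}
(i) Since $\delta_l\le\Lambda_l$ and $\sum_l\Lambda_l^2/\PP_L(l)<\infty$, Proposition \ref{prop:inc} shows that $\widehat D$ and $\widehat Z$ have bounded second moments, with means $\partial_\theta Z_\theta$ and $Z_\theta$. Next,
$$
\E[(1-a\widehat Z)^2]\le1-2a\lambda+a^2M=1-a\lambda<q .
$$
Therefore
$$
\E[\widehat R^2]\le\frac{a^2}{1-q}\sum_{n\ge0}\Big(\frac{1-a\lambda}{q}\Big)^n<\infty,\qquad
\E[\widehat R]=a\sum_{n\ge0}(1-aZ_\theta)^n=\frac1{Z_\theta}.
$$
The moments of $\widehat S$ follow by independence. The algorithm draws $1+N$ levels from $\PP_L$, and $\E[N]<\infty$. This gives the tail bound, and bounds the expected cost by $C\sum_l2^{(\gamma-\alpha)l}$.

(ii) Let $\Omega$ be the set of non-negative sequences $\omega=(\omega_j)_{j\ge l_0}$ whose finite partial sums are all strictly less than $1$. Let the distance between two sequences be $2^{-j}$, where $j$ is the first index at which they differ. This space is complete, because each coordinate of a Cauchy sequence is eventually constant and each constraint involves finitely many coordinates. For $\omega\in\Omega$,
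$$
g_\omega=\frac12+\frac12\sum_{j\ge l_0}\omega_jb_j
$$
is an exact instance. Its restriction to $\V_l$ depends only on $(\omega_j)_{j<l}$. By \eqref{eq:local}, the map $\omega\mapsto\E[Y_{g_\omega}^2\I\{\tau_{g_\omega}\le l\}]$ is locally constant. Its supremum over $l$, which is $\E[Y_{g_\omega}^2]$, is thus lower semicontinuous, and it is finite everywhere. By Baire's theorem it is bounded on some ball. That is, there are $\omega^*\in\Omega$, $j_0\ge l_0$ and $M_0<\infty$ such that $\E[Y_{g_\omega}^2]\le M_0^2$ whenever $\omega_j=\omega_j^*$ for all $j<j_0$.

Put
$$
g=\frac12+\frac12\sum_{j<j_0}\omega^*_jb_j,\qquad t=\frac14\Big(1-\sum_{j<j_0}\omega_j^*\Big)>0,\qquad g_l=g+tb_l\quad(l\ge j_0).
$$
All of these instances come from that ball. Since $Z(g_l)\le1$ and $0\le F_l(1)\le\delta_l=o(\Lambda_l)$, for all large $l$ we have
$$
S(g_l)-S(g)=\frac{t\{F_l'(1)-S(g)F_l(1)\}}{Z(g_l)}\ge ct\Lambda_l .
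$$
On the other hand $g_l=g$ on $\V_l$. Unbiasedness, \eqref{eq:local} and Cauchy-Schwarz give
$$
S(g_l)-S(g)=\E[(Y_{g_l}-Y_g)\I\{\tau_g>l\}]\le2M_0\,\PP(\tau_g>l)^{1/2}.
$$
This proves the tail bound. The expected cost is at least $c\sum_l2^{\gamma l}\PP(\tau_g>l)$, which is infinite when $\gamma\ge\beta_*$.
\end{proof}

Above the threshold, averaging independent copies of $\widehat S$ gives root mean square error $\epsilon$ at expected cost $\mathcal O(\epsilon^{-2})$. Strictly below it, allowing bias does not restore this order.

\begin{theorem}\label{thm:cost}
Let $\beta_*<\gamma$ and let $\epsilon>0$ be small enough. Under (A1-2), $S_\theta$ can be estimated with root mean square error at most $\epsilon$ at cost at most $C\epsilon^{-2\gamma/\beta_*}$. Any algorithm that achieves this error at $\theta=1$ on all exact instances has expected cost at least $c\epsilon^{-2\gamma/\beta_*}$ on one of them.
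\end{theorem}

\begin{proof}
For the upper bound we use the usual multilevel allocation \cite{giles}. Let $l_\epsilon$ be the smallest level with $\Lambda_{l_\epsilon}\le\epsilon$. For each $l\le l_\epsilon$, average
$$
N_l=\big\lceil\epsilon^{-2}\,2^{(\gamma-\beta_*)l_\epsilon/2}\,2^{-(\gamma+\beta_*)l/2}\big\rceil
$$
independent copies of $(\Xi^l/\theta,\Delta^l(z))$, and sum over $l$ to get $(\widetilde D,\widetilde Z)$. By Proposition \ref{prop:inc}, both biases are at most $C\sum_{l>l_\epsilon}\Lambda_l\le C\epsilon$, and both variances are at most $C\sum_{l\le l_\epsilon}\Lambda_l^2/N_l\le C\epsilon^2$. The cost is at most
$$
C\big(\epsilon^{-2}2^{(\gamma-\beta_*)l_\epsilon}+2^{\gamma l_\epsilon}\big)\le C\epsilon^{-2\gamma/\beta_*}.
$$
Since $Z_\theta\ge\lambda$ and $|\partial_\theta Z_\theta|\le C$,
$$
\Big|\frac{\widetilde D}{\max\{\widetilde Z,\lambda\}}-S_\theta\Big|\le\frac{|\widetilde D-\partial_\theta Z_\theta|}{\lambda}+\frac{C|\widetilde Z-Z_\theta|}{\lambda^2}.
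$$
Rescaling $\epsilon$ by a constant completes the upper bound.

For the lower bound, suppose that $g=g'$ on $\V_l$, that the quantities to be estimated for $g$ and $g'$ differ by at least $4\epsilon$, and that the error is at most $\epsilon$ for both. The triangle inequality in $L^2$ on the event in \eqref{eq:local} gives $4\epsilon\,\PP(\tau_g\le l)^{1/2}\le2\epsilon$. Hence
\begin{equation}\label{eq:two}
\text{the expected cost on $g$ is at least }\tfrac34\,2^{\gamma(l+1)}.
\end{equation}
Take $g=1/2$ and $g'=(1+b_l)/2$. Then $S(g)=0$ and $S(g')\ge c\Lambda_l$. Apply \eqref{eq:two} with the largest $l$ for which $c\Lambda_l\ge4\epsilon$.
\end{proof}

The score is wanted mainly in order to maximize $Z_\theta$. We show that this problem is just as hard, even when it is well conditioned in the following sense.
\begin{itemize}
\item[\textbf{(A3)}] For a known compact interval $\Theta_0\subseteq\Theta$ and known $0<\kappa_1<\kappa_2$,
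$$
-\kappa_2\le\frac{S_\theta-S_{\theta'}}{\theta-\theta'}\le-\kappa_1\qquad\text{for all distinct }\theta,\theta'\in\Theta_0 .
$$
\end{itemize}
Let $\theta^\star$ be the maximizer of $Z_\theta$ over $\Theta_0$.

\begin{theorem}\label{thm:mle}
Let $\beta>1$ and $\beta_*<\gamma$, and let $\epsilon>0$ be small enough. Under (A1-3), $\theta^\star$ can be estimated with root mean square error at most $\epsilon$ at cost at most $C\epsilon^{-2\gamma/\beta_*}$. There are $\Theta_0,\kappa_1,\kappa_2$, not depending on $\epsilon$, such that any algorithm that achieves this error on all exact instances satisfying (A3) has expected cost at least $c\epsilon^{-2\gamma/\beta_*}$ on one of them.
\end{theorem}

\begin{proof}
Let $\Pi$ be the projection onto $\Theta_0$. The map $\theta\mapsto\Pi(\theta+S_\theta/\kappa_2)$ fixes $\theta^\star$ and is a contraction with factor $\rho_0=1-\kappa_1/\kappa_2$. Fix $\rho\in(\rho_0,1)$ and iterate the map, replacing the score at step $k$ by a fresh estimate from Theorem \ref{thm:cost} with error at most $\rho^k$. The root mean square errors of the iterates satisfy $e_{k+1}\le\rho_0e_k+\rho^k/\kappa_2$, so $e_k\le C\rho^k$. Stop when this bound first falls below $\epsilon$. The costs $C\rho^{-2k\gamma/\beta_*}$ of the steps form a geometric series, with sum at most $C\epsilon^{-2\gamma/\beta_*}$.

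For the lower bound take, in the Gaussian and uniform cases respectively,
$$
g(u)=\tfrac12+\tfrac14u_1^2e^{-u_1^2},\qquad g(u)=\tfrac12+\tfrac1{32}(6u_1^2-5u_1^4)_+ .
$$
Both functions are $\frac12$-Lipschitz with values in $[\frac12,\frac34]$. Near $\theta=1$ their marginal likelihoods are
$$
\tfrac12+\tfrac14\theta^2(1+2\theta^2)^{-3/2}\qquad\text{and}\qquad\tfrac12+\tfrac1{32}(2\theta^2-\theta^4).
$$
Each has zero first derivative and negative second derivative at $1$. Choose $\Theta_0$ with $1$ in its interior, and $\kappa_1,\kappa_2$, so that $-\kappa_2/2\le\partial_\theta S_\theta\le-2\kappa_1$ on $\Theta_0$.

The instance $g'=g+b_l/4$ is exact and equals $g$ on $\V_l$. By Proposition \ref{prop:hard}, the difference between the scores of $g'$ and $g$ tends to zero as $l\to\infty$, both uniformly on $\Theta_0$ and in Lipschitz constant. So for large $l$ the instance $g'$ satisfies (A3), and its score vanishes at an interior point of $\Theta_0$. Its score at $1$ is at least $F_l'(1)/4$. Its maximizer therefore exceeds $1$, the maximizer for $g$, by at least $F_l'(1)/(4\kappa_2)\ge c\Lambda_l$. Now apply \eqref{eq:two} as before.
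\end{proof}

We finish by comparing costs for a solver with $\gamma=1$. By Proposition \ref{prop:inc}, the estimator $\widehat Z$ with $1<\alpha<\beta$ is unbiased, with finite variance and finite expected cost, for every $\beta>1$. The condition $\beta_*>1$ for the score reads
$$
\beta>\frac{1+\sqrt5}{2}\quad\text{(Gaussian)},\qquad\qquad \beta>\sqrt3\quad\text{(uniform)}.
$$
For $\beta$ strictly between $1$ and these values, the marginal likelihood costs $\mathcal O(\epsilon^{-2})$, while its gradient and its maximizer cost a strictly higher power of $1/\epsilon$. In the Gaussian case, multiplying $\Delta^l$ by the prior score of all $2^l$ modes gives the variance bound $C2^{(1-\beta)l}$, which would require $\beta>2$. The Gaussian case with $\beta=1$ is, up to scale, the Brownian bridge in $L^2[0,1]$. There multilevel Monte Carlo computes $Z_\theta$ at cost $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$, whereas the score costs exactly order $\epsilon^{-4}$.

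These lower bounds are worst-case statements over Lipschitz likelihoods. They do not preclude better rates for smooth forward maps, such as the elliptic example of \cite{jll}. At $\beta_*=\gamma$, Theorem \ref{thm:ub} settles the existence question, but we have not determined the exact order of the cost of biased algorithms.

\appendix
\section{Proofs}\label{app}

We use three elementary estimates. First, (A2) gives, for all $z,z',w$,
\begin{equation}\label{eq:lip}
|f^l(z)-f^l(z')|\le2\overline C\|\sigma(z-z')\|,\qquad |\nabla f^l(z)\cdot w|\le2\overline C\|\sigma w\|,
\end{equation}
the latter wherever the gradient exists. Second, in the Gaussian case $J_l\asymp2^{\beta l/(\beta+1)}$, so
\begin{equation}\label{eq:scaleG}
\delta_l^2J_l\asymp\Lambda_l^2,\qquad \sum_{k>J_l}\sigma_k^2\le CJ_l^{-\beta}\le C\Lambda_l^2 .
\end{equation}
Third, in the uniform case $J_l\asymp2^{\beta l/(\beta+3)}$, $J_l^{-(s+1)}\asymp\delta_l$ and $s>1$, so
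\begin{equation}\label{eq:scaleU}
\delta_l^2J_l^2\asymp\Lambda_l^2,\qquad \sum_k\sigma_k^2r_k^l\le\delta_l\sum_{k>J_l}\sigma_k\le C\delta_lJ_l^{1-s}\le C\Lambda_l^2 .
\end{equation}
We also recall that a $\chi^2_n$ variable has fourth central moment $12n(n+4)\le60n^2$.

\begin{lem}\label{lem:delta}
Assume (A1-2). Then $\E[\Delta^l(z)^4]\le C\delta_l^4$ and $Z_\theta^l\to Z_\theta$. In the uniform case, $|\Delta^l|\le C\delta_l$ everywhere on the closed cube.
\end{lem}

\begin{proof}
By (A1-2),
$$
|f^l(z)-g(\theta\sigma z)|\le C\delta_l(1+\|\sigma z\|)+C\Big(\sum_{k>2^l}\sigma_k^2z_k^2\Big)^{1/2}.
$$
We have $\sum_{k>2^l}\sigma_k^2\le\delta_l^2/\beta$. By Minkowski's inequality in $L^2$, applied to the sums of squares, the right side has $L^4$ norm at most $C\delta_l$. On the cube it is at most $C\delta_l$ pointwise. The claims follow by the triangle inequality, using $0\le\Delta^0\le1$ for $l=0$.
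\end{proof}

\begin{lem}\label{lem:A}
Assume (A1-2). Then $\E[A^l]=\E[\nabla\Delta^l\cdot v^{l-1}]$ and $\E[(A^l)^2]\le C\Lambda_l^2$.
\end{lem}

\begin{proof}
The case $l=0$ is trivial, so let $l\ge1$. In the Gaussian case, for bounded Lipschitz $\phi:\mathbb R\to\mathbb R$,
\begin{equation}\label{eq:ibpG}
\E[z_k\phi'(z_k)]=\E[(z_k^2-1)\phi(z_k)].
\end{equation}
Applying this in each coordinate $k\le J_{l-1}$ gives the mean. Cauchy-Schwarz, Lemma \ref{lem:delta} and \eqref{eq:scaleG} give $\E[(A^l)^2]\le C\delta_l^2J_{l-1}\le C\Lambda_l^2$.

In the uniform case, for Lipschitz $\phi$ on $[-1,1]$,
\begin{equation}\label{eq:ibpU}
\E[z_k\phi'(z_k)]=\tfrac12\{\phi(1)+\phi(-1)\}-\E[\phi(z_k)]=\E[\phi(\sgn z_k)-\phi(z_k)].
\end{equation}
This accounts for the coordinates $k\le J_{l-1}$, after averaging over $K$. For $k>J_{l-1}$ put $r=r_k^{l-1}\in(0,1]$. As a function of $z_k$, the component $v_k^{l-1}$ is Lipschitz, vanishes at $\pm1$, and has derivative $1-\I\{1-|z_k|<r\}/r$. Hence
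$$
\E[v_k^{l-1}\phi'(z_k)]=\E\big[\phi(z_k)\big(\I\{1-|z_k|<r\}/r-1\big)\big],
$$
which gives the mean. The summands of $W$ are independent and centred, with variances $1/r_k^{l-1}-1\le\sigma_k/\delta_{l-1}$. By Lemma \ref{lem:delta} and \eqref{eq:scaleU},
\[
\E[(A^l)^2]\le C\delta_l^2\Big(J_{l-1}^2+\delta_{l-1}^{-1}\sum_{k>J_{l-1}}\sigma_k\Big)\le C\Lambda_l^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:B}
Assume (A1-2). Then $\E[B^l]=\E[\nabla f^l\cdot(v^l-v^{l-1})]$ and $\E[(B^l)^2]\le C\Lambda_l^2$.
\end{lem}

\begin{proof}
In the Gaussian case we may assume $n\ge1$. The direction of $z_I$ is independent of its length, so $z^\circ$ is independent of $|z_I|$ and $\E[f^l(z^\circ)(|z_I|^2-n)]=0$. The mean now follows from \eqref{eq:ibpG}. For $k\in I$ we have $\sigma_k\le2^{\beta/2}\delta_l$. So, by \eqref{eq:lip},
$$
|f^l(z)-f^l(z^\circ)|\le C\delta_l\big||z_I|-\sqrt n\big|\le C\delta_l\,n^{-1/2}\big||z_I|^2-n\big| .
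$$
It follows that $\E[(B^l)^2]\le C\delta_l^2n\le C\delta_l^2J_l\le C\Lambda_l^2$.

In the uniform case, $\PP(Tr>x)=(1-x/r)_+$ for $x>0$ and $r\in[0,1]$. Since $r_k^l\le r_k^{l-1}$, this gives
$$
\E[w\,|\,z]=v^l(z)-v^{l-1}(z)\quad\text{almost surely}.
$$
Fix $T$ and a non-zero value of $w$, and let $Q\subseteq[-1,1]^{2^l}$ be the set of points $z_{1:2^l}$ that produce this value. It is a product set whose $k$th factor is an interval whenever $w_k\ne0$. The line through $z\in Q$ in direction $w$ therefore meets $Q$ in a single segment, with endpoints $z-t_-w$ and $z+t_+w$. On this segment $B^l$ is constant, and equals the average of the derivative of $f^l$ along $w$. Fubini's theorem over these parallel lines gives $\int_QB^l\,dz=\int_Q\nabla f^l\cdot w\,dz$. Summing over the finitely many values of $w$ and integrating over $T$, we obtain
$$
\E[B^l]=\E[\nabla f^l\cdot w]=\E[\nabla f^l\cdot(v^l-v^{l-1})].
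$$
Finally $|B^l|\le2\overline C\|\sigma w\|$ by \eqref{eq:lip}, and $\E\|\sigma w\|^2\le\sum_k\sigma_k^2r_k^{l-1}$. This sum is finite for $l=0$, and at most $C\Lambda_l^2$ for $l\ge1$ by \eqref{eq:scaleU}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inc}]
The moment bounds and the series for $Z_\theta$ follow from Lemmas \ref{lem:delta}-\ref{lem:B}. By \eqref{eq:split}, $m_l=\sum_{j\le l}\E[\Xi^j]$. This converges uniformly in $\theta$, since $|\E[\Xi^j]|\le C\Lambda_j$. By \eqref{eq:path} and \eqref{eq:lip},
$$
|\theta\,\partial_\theta Z_\theta^l-m_l|^2\le C\,\E\|\sigma(z-v^l(z))\|^2 .
$$
In the Gaussian case the expectation on the right equals $\sum_{k>J_l}\sigma_k^2$. In the uniform case $|z_k-v_k^l(z)|\le\I\{1-|z_k|<r_k^l\}$, so it is at most $\sum_k\sigma_k^2r_k^l$. Both are at most $C\Lambda_l^2$. Thus $\partial_\theta Z_\theta^l$ converges uniformly on $\Theta$ to $\theta^{-1}\sum_j\E[\Xi^j]$. Since $Z_\theta^l\to Z_\theta$, the limit is differentiable and has this derivative.
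\end{proof}

The next lemma uses two standard facts \cite[Theorems 3.20 and 5.6]{blm}. If $\phi$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}(\phi)\le1$ and $\PP(\phi\le\E[\phi]-t)\le e^{-t^2/2}$ for $t>0$.

\begin{lem}\label{lem:dist}
Let $l\ge6$, $\eta=2^{-s-4}\delta_l$ and $d(u)=\dist(P_{l+1}u,P_{l+1}\V_l)$. There is an event $\mathcal B$, with $\PP(\mathcal B)\le\exp(-2^l/32)$, outside which $d(\theta\sigma z)\ge\eta$ for all $\theta\in\Theta$. In the uniform case, outside $\mathcal B$ we also have $d(\theta\sigma z^{[k]})\ge\eta$ for all $k$ and all $\theta\in\Theta$.
\end{lem}

\begin{proof}
Let $m=2^{l+1}$. Let $\phi(z)$ be the distance from $z_{1:m}$ to the subspace $\{(u_k/\sigma_k)_{k\le m}:u\in\V_l\}$ of $\mathbb R^m$. Then $d(\theta\sigma z)\ge\theta\sigma_m\phi(z)$. The subspace has codimension at least $2^l$, so $\E[\phi^2]\ge2^l\E[z_1^2]\ge2^l/3$.

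In both cases $\phi$ is a $1$-Lipschitz function of a standard Gaussian vector. Indeed, if $\Phi$ is the normal distribution function, then $2\Phi-1$ is $1$-Lipschitz and maps $N(0,1)$ to $U[-1,1]$. Hence $\E[\phi]\ge(2^l/3-1)^{1/2}\ge2^{l/2}/2$, and the event $\mathcal B=\{\phi(z)\le2^{l/2}/4\}$ satisfies the stated bound.

In the uniform case $|z_k-\sgn z_k|\le1$, so outside $\mathcal B$ we also have $\phi(z^{[k]})\ge2^{l/2}/4-1\ge2^{l/2}/8$. It remains to note that $\theta\sigma_m2^{l/2}/8\ge\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Take $\eta$, $d$ and $\mathcal B$ from Lemma \ref{lem:dist}. Write $J=J_l$, $x=(u_k/\sigma_k)_{k\le J}$ and $\psi(t)=\min\{1,t_+\}$. Define
$$
h(u)=\begin{cases}\eta\,\psi(|x|-\sqrt J)&\text{(Gaussian)},\\[2pt]
\eta\,\psi\big(1+J(\max_k|x_k|-1)\big)&\text{(uniform)},\end{cases}
\qquad\qquad b_l=\min\{h,d\}.
$$
The Lipschitz constant of $h$ is at most $\eta J^s$ in the first case and $\eta J^{s+1}$ in the second. Each is at most $1$ by the choice of $J_l$. So $b_l$ is $1$-Lipschitz, takes values in $[0,\delta_l]$, and vanishes on $\V_l$. Put $\tilde h=(h-d)_+$ and
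$$
H(\theta)=\E[h(\theta\sigma z)],\qquad \widetilde H(\theta)=\E[\tilde h(\theta\sigma z)],\qquad\text{so that}\qquad F_l=H-\widetilde H .
$$
The function $\tilde h$ is $2$-Lipschitz, takes values in $[0,\eta]$, depends on the first $2^{l+1}$ coordinates, and vanishes wherever $d\ge\eta$.

\emph{Gaussian case.} Let $R=|z_{1:J}|$. As $l\to\infty$, $R-\sqrt J$ converges in law to $N(0,1/2)$. So for large $l$, by \eqref{eq:scaleG},
$$
H'(1)=\eta\,\E\big[R\,\I\{\sqrt J<R<\sqrt J+1\}\big]\ge c\eta\sqrt J\ge c\Lambda_l .
$$
Let $\phi$ be bounded and measurable on $\mathbb R^n$, and put $X=|z_{1:n}|^2$. Differentiating the Gaussian density shows that the first two derivatives of $\E[\phi(\theta z_{1:n})]$ are obtained by inserting the weights $(X-n)/\theta$ and $\{(X-n)^2-3X+n\}/\theta^2$. Both weights have $L^2$ norm at most $Cn$, so both derivatives are at most $Cn\,\E[\phi(\theta z_{1:n})^2]^{1/2}$ in absolute value. Applying this to $h$ and to $\tilde h$ gives, on $\Theta$,
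$$
|H'|+|H''|\le C\eta J\le C\delta_l^{1-1/s},\qquad |\widetilde H'|+|\widetilde H''|\le C2^l\,\PP(\mathcal B)^{1/2}=o(\Lambda_l).
$$
Thus $F_l'(1)\ge c\Lambda_l$ for large $l$. If $\beta>1$ then $s>1$, and both bounds tend to zero.

\emph{Uniform case.} Let $R=\max_{k\le J}|z_k|$, which has density $p(t)=Jt^{J-1}\I\{0<t<1\}\le J$. Then
$$
H'(\theta)=\eta J\int_{(1-1/J)/\theta}^{1/\theta}t\,p(t)\,dt .
$$
Since $\PP(R>1-1/J)\ge1-e^{-1}$, for $J\ge2$ we get $H'(1)\ge c\eta J\ge c\Lambda_l$ by \eqref{eq:scaleU}. The same formula shows that the supremum and the Lipschitz constant of $H'$ on $\Theta$ are at most $C\eta J^2\le C\delta_l^{1-2/(s+1)}$, which tends to zero. By \eqref{eq:ibpU},
$$
\theta\widetilde H'(\theta)=\sum_{k\le2^{l+1}}\E\big[\tilde h(\theta\sigma z^{[k]})-\tilde h(\theta\sigma z)\big].
$$
Each integrand is bounded by $1$, is $C$-Lipschitz in $\theta$, and vanishes for all $\theta\in\Theta$ outside $\mathcal B$. So the supremum and the Lipschitz constant of $\widetilde H'$ on $\Theta$ are at most $C2^l\PP(\mathcal B)=o(\Lambda_l)$. Both claims follow.
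\end{proof}

\end{document}
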